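# Necessary and Sufficient Truncation Rules for a Nonmonotone Gauss-Newton Method without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the truncated nonmonotone Gauss-Newton method of Fasano, Lampariello and Sciandrone when the Gauss-Newton matrix is never regularized. The residuals are twice continuously differentiable, the initial level set is compact, and no rank condition is imposed. The conjugate gradient tolerances have the form $\eta_k=\varphi_k(\|\nabla f(x_k)\|)$, with each $\varphi_k$ nondecreasing. First, we prove that all limit points are stationary, for every problem and every run, if and only if for each $t>0$ the numbers $\varphi_k(t)$ stay away from zero along a sequence of indices with bounded gaps. Then, for rules that are nonincreasing in $k$, we prove that one stationary limit point is guaranteed if and only if $\sum_k\varphi_k(t)^3=\infty$ for each $t>0$. The sufficiency results also allow regularization, and contain the original global convergence theorem. The counterexamples have any prescribed finite smoothness, in a dimension depending on that smoothness.

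**Keywords:** nonlinear least-squares, truncated Gauss-Newton method, forcing terms, nonmonotone line search, global convergence

## 1. Introduction

The problem under study is

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|r(x)\|^2,$$

where $r:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable, with Jacobian $J(x)$. At a point $x_k$ we write $J_k=J(x_k)$ and $g_k=\nabla f(x_k)=J_k^Tr(x_k)$. A truncated Gauss-Newton method applies the conjugate gradient method (CG) to

$$B_kd=-g_k,\qquad B_k=J_k^TJ_k+\mu_kI,\quad \mu_k\ge0, \tag{1}$$

stops when the relative residual is at most $\eta_k$, and performs a line search along the vector obtained.

With exact solves and $\mu_k=0$, line search methods of this kind can approach nonstationary points; see Powell [13], Byrd, Marazzi and Nocedal [3], and Mascarenhas [12]. Convergence theorems without rank assumptions therefore usually rely on a trust region or on regularization, as in [2, 17, 19]. Truncated-Newton methods similarly use a curvature threshold [5] or a shift [15]. Early termination of CG is known to have a regularizing effect near a solution, under a nonlinearity condition [9] or a Polyak-Łojasiewicz inequality [14].

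The closest work is that of Fasano, Lampariello and Sciandrone [6], which builds on [11]. To remain near the pure Gauss-Newton iteration, they regularize only once every $p$ iterations. Their main theorem [6, Proposition 4] states that, if $\eta_k\to0$ and the level set is compact, every limit point is stationary. Their proof relies on the regularized iterations.

Here we show that these iterations can be removed, and we determine when. Consider a rule $\eta_k=\varphi_k(\|g_k\|)$ with nondecreasing functions $\varphi_k$. This form covers all prescribed sequences and the rule implemented in [6]. With $\mu_k\equiv0$, the line search of [6] and a compact level set, we prove the following.

- Stationarity of *all* limit points is guaranteed if and only if, for each $t>0$, there is $p$ such that $\liminf_k\max_{k\le l<k+p}\varphi_l(t)>0$.
- If $\varphi_k$ is nonincreasing in $k$, stationarity of *some* limit point is guaranteed if and only if $\sum_k\varphi_k(t)^3=\infty$ for each $t>0$.

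For bounded $\mu_k$, sufficiency holds with $\max\{\eta_k,\sqrt{\mu_k}\}$ in place of $\eta_k$, so the theorem of [6] is a special case.

Necessity is the harder part. The examples in [3, 12, 13] concern exact solves, whereas we must defeat every rule violating these conditions. We do so by folding a long valley of prescribed slope into a bounded set. The geometric idea comes from Whitney's function that is nonconstant on an arc of critical points [18]. Whitney's extension theorem was used for divergence examples by Mascarenhas [12].

Section 2 gives the properties of the truncated direction. Section 3 describes the method and proves sufficiency and the local rate. Section 4 proves necessity. Exact arithmetic is assumed throughout.

## 2. The truncated search direction

Let $B$ be symmetric positive semidefinite, and let $g\ne0$ belong to its range. The inner solver is that of [6].

**Truncated Conjugate Gradient Algorithm (TCG)**

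**Data.** $B$, $g$, $\eta\in[0,1)$.

**Step 0.** Set $p_0=0$, $q_0=s_0=-g$, $i=0$.

**Step 1.** Set $\delta_i=\|q_i\|^2/s_i^TBs_i$, $\ p_{i+1}=p_i+\delta_is_i$, $\ q_{i+1}=q_i-\delta_iBs_i$.

**Step 2.** If $\|q_{i+1}\|\le\eta\|g\|$, return $d=p_{i+1}$. Otherwise set $s_{i+1}=q_{i+1}+(\|q_{i+1}\|^2/\|q_i\|^2)s_i$, $i=i+1$, and go to Step 1.

All these vectors lie in the range of $B$, where $B$ is positive definite. Hence the classical properties [10] hold: $\delta_i>0$, the $q_i$ are mutually orthogonal, and at most $\operatorname{rank}B$ updates are made. The next estimate follows from these properties, by the computation used in Zoutendijk's analysis of nonlinear CG [20].

**Proposition 1.** *The vector returned by Algorithm TCG satisfies*

$$-g^Td=d^TBd\ge\frac{\|g\|^2}{\lambda_{\max}(B)},\qquad -g^Td\ge\max\left\{\frac{\eta}{\sqrt n},\sqrt{\frac{\lambda_{\min}(B)}{\lambda_{\max}(B)}}\right\}\|g\|\,\|d\|.$$

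**Proof:** Let $d=p_j$. The recursion gives $s_i=\|q_i\|^2\sum_{l\le i}q_l/\|q_l\|^2$. By orthogonality,

$$-g^Ts_i=\|q_i\|^2,\qquad \|s_i\|^2=\|q_i\|^4\sum_{l\le i}\|q_l\|^{-2}.$$

For $l<j\le n$ we have $\|q_l\|>\eta\|g\|$. Therefore $\eta\|g\|\|s_i\|\le\sqrt n\,(-g^Ts_i)$ for $i<j$. Multiplying by $\delta_i$, summing, and using the triangle inequality, we get $\eta\|g\|\|d\|\le\sqrt n\,(-g^Td)$.

Since $q_j=-g-Bd$ is orthogonal to $d$,

$$d^TBd=-g^Td\ge\delta_0\|g\|^2\ge\|g\|^2/\lambda_{\max}(B).$$

Multiplying this inequality by $d^TBd\ge\lambda_{\min}(B)\|d\|^2$ gives the remaining bound. □

## 3. A truncated nonmonotone method with optional regularization

We allow an exponent $\nu\ge2$ in the line search. The line search of [6, 11] is the case $\nu=3$. Put

$$W_k=\max_{0\le j\le\min(k,M)}f(x_{k-j}).$$

**Nonmonotone Line Search Algorithm (NLS)**

**Data.** $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, $\nu\ge2$, integer $M\ge0$.

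**Step 0.** Set $\alpha=1$.

**Step 1.** If $f(x_k+\alpha d_k)\le W_k-\gamma\alpha^2\|d_k\|^\nu$, return $\alpha_k=\alpha$.

**Step 2.** Multiply $\alpha$ by some $\sigma\in[\sigma_1,\sigma_2]$ and go to Step 1.

**Truncated Gauss-Newton Algorithm (TGN)**

**Data.** $x_0\in\mathbb R^n$, $\bar\mu\ge0$.

**Step 0.** Set $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise choose $\eta_k\in[0,1)$ and $\mu_k\in[0,\bar\mu]$.

**Step 2.** Obtain $d_k$ by applying Algorithm TCG to (1) with tolerance $\eta_k$.

**Step 3.** Obtain $\alpha_k$ from Algorithm NLS. Set $x_{k+1}=x_k+\alpha_kd_k$, $k=k+1$, and go to Step 1.

Since $g_k$ is in the range of $B_k$ and $g_k^Td_k<0$, the algorithm is well defined. A *run* is a sequence generated with any admissible reduction factors $\sigma$. We consider infinite runs, and set

$$\tau_k=\max\{\eta_k,\sqrt{\mu_k}\}.$$

**Proposition 2.** *Assume that $\Omega_0=\{x:f(x)\le f(x_0)\}$ is compact. Then, for every run of Algorithm TGN,*

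(i) *$\{f(x_k)\}$ converges and $\|x_{k+1}-x_k\|\to0$;*

(ii) *$\tau_k\|g_k\|\to0$;*

(iii) *if $\inf_k\|g_k\|>0$, then $\sum_k\tau_k^\nu<\infty$.*

**Proof:** Here $c,C$ denote positive constants independent of $k$. Put $\Delta_k=\gamma\alpha_k^2\|d_k\|^\nu$, so that

$$\gamma\|x_{k+1}-x_k\|^\nu\le\Delta_k\le W_k-f(x_{k+1}). \tag{2}$$

Thus $W_k$ is nonincreasing, with some limit $W_*$, and $\{x_k\}\subset\Omega_0$. In particular $B_k$, $g_k$ and $\tau_k$ are bounded. Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing all points within distance 1 of $\Omega_0$.

We first show that

$$\Delta_k\ge c\,a_k^\nu,\qquad a_k=\tau_k\|g_k\|. \tag{3}$$

We may suppose $a_k>0$. The number $E_k=-g_k^Td_k=d_k^TB_kd_k$ satisfies

$$\|J_kd_k\|^2\le E_k\le\|r(x_k)\|\,\|J_kd_k\|,$$

whence $E_k\le2f(x_0)$. Proposition 1 then gives

$$E_k\ge c\,a_k\|d_k\|,\qquad c\|g_k\|\le\|d_k\|\le C/a_k. \tag{4}$$

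If $\alpha_k=1$, (3) follows at once. Otherwise some $\hat\alpha\le\alpha_k/\sigma_1$ was rejected. Write $D=\|d_k\|^{\nu-2}$. Either $\hat\alpha\|d_k\|>1$, or Taylor's inequality applies and the rejection implies

$$(L/2+\gamma D)\,\hat\alpha\|d_k\|^2>E_k.$$

As $a_k$ is bounded, both cases yield $\alpha_k\|d_k\|\ge ca_k/(1+D)$. Hence, by (4),

$$\Delta_k\ge c\,a_k^2\frac{D}{(1+D)^2}\ge c\,a_k^2\min\{D,1/D\}\ge c\,a_k^\nu .$$

For (i) and (ii) we use the backward induction of Grippo, Lampariello and Lucidi [8]. Choose $\ell(k)\in[k-M,k]$ with $f(x_{\ell(k)})=W_k$. Suppose that $f(x_{\ell(k)-j})\to W_*$ for a fixed $j$, as is true for $j=0$. By (2), $x_{\ell(k)-j}-x_{\ell(k)-j-1}\to0$, and uniform continuity of $f$ on $\Omega_0$ gives the same statement for $j+1$. Every $k$ equals $\ell(k+M)-j$ for some $0\le j\le M$, so $f(x_k)\to W_*$. Now (2) and (3) give (i) and (ii).

Under the hypothesis of (iii), $\|d_k\|$ is bounded away from zero. Therefore

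$$f(x_{l+1})-f(x_l)\le\tfrac L2\alpha_l^2\|d_l\|^2\le C\Delta_l\quad\text{for all }l.$$

Fix $k$ and put $e_l=W_k-f(x_l)$. For $l\ge k$, (2) gives $\Delta_l\le e_{l+1}$, and hence $e_l\le(1+C)e_{l+1}$. Since $k+1\le\ell(k+M+1)\le k+M+1$,

$$\Delta_k\le e_{k+1}\le(1+C)^M(W_k-W_{k+M+1}).$$

The right-hand side is summable, and (3) proves (iii). □

For a sequence of nondecreasing functions $\varphi_k:(0,\infty)\to[0,\infty)$, consider the following conditions.

**(A)** For every $t>0$ there is an integer $p\ge1$ such that $\displaystyle\liminf_{k\to\infty}\max_{k\le l<k+p}\varphi_l(t)>0$.

**(B)** For every $t>0$, $\displaystyle\sum_k\varphi_k(t)^\nu=\infty$.

**Proposition 3.** *Assume that $\Omega_0$ is compact and that $\tau_k\ge\varphi_k(\|g_k\|)$ for all $k$.*

(i) *If* (A) *holds, every limit point of $\{x_k\}$ is stationary.*

(ii) *If* (B) *holds, at least one limit point is stationary.*

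**Proof:** Suppose that (A) holds and that $\|g_k\|\ge2t>0$ for infinitely many $k$. Take $p$ from (A). By Proposition 2(i), for all large such $k$ we have $\|g_l\|\ge t$ for $k\le l<k+p$. Then $\tau_l\|g_l\|\ge t\varphi_l(t)$ for these $l$, which contradicts Proposition 2(ii).

If no limit point is stationary, then $t=\inf_k\|g_k\|>0$. Proposition 2(iii) gives $\sum_k\varphi_k(t)^\nu<\infty$, so (B) fails. □

In [6], $\mu_k=\min\{\bar\mu,\|g_k\|\}$ with $\bar\mu>0$ at every $p$-th iteration. Take $\varphi_k(t)=\min\{\bar\mu,t\}^{1/2}$ at those iterations and $\varphi_k=0$ at the others. Then (A) holds, and we recover [6, Proposition 4] without assuming $\eta_k\to0$.

The local rate does not depend on regularization either. The argument is the usual one for inexact Newton methods [4].

**Proposition 4.** *Assume that $\Omega_0$ is compact, $\nu>2$ and $\tau_k\to0$. Let $x^*$ be a limit point with $r(x^*)=0$ and $J(x^*)$ of rank $n$. Then $x_k\to x^*$, and for large $k$ we have $\alpha_k=1$ and*

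$$\|x_{k+1}-x^*\|\le C\,(\eta_k+\mu_k+\|x_k-x^*\|)\,\|x_k-x^*\|.$$

**Proof:** By Proposition 2(i), the set of limit points is connected and consists of zeros of $r$. Since $x^*$ is an isolated zero, $e_k=x_k-x^*\to0$. For large $k$ the matrices $B_k^{-1}$ exist and are bounded, and

$$B_k(e_k+d_k)=(B_kd_k+g_k)+\mu_ke_k+O(\|e_k\|^2).$$

This gives the stated bound for $\|e_k+d_k\|$. Consequently $f(x_k+d_k)+\gamma\|d_k\|^\nu=o(\|e_k\|^2)$, while $W_k\ge f(x_k)\ge c\|e_k\|^2$. So the unit step is eventually accepted. □

## 4. Necessity of the truncation conditions

We now prove the converse of Proposition 3 for the unregularized method.

**Proposition 5.** *Fix the data of Algorithm NLS and an integer $S\ge3$. Let $\mu_k=0$ and $\eta_k=\varphi_k(\|g_k\|)$, where each $\varphi_k:(0,\infty)\to[0,1)$ is nondecreasing. There is $n$, depending only on $S$, with the following properties.*

(i) *If* (A) *fails, there are $r\in C^{S-1}(\mathbb R^n,\mathbb R^n)$, with $f$ having compact level sets, and a run of Algorithm TGN with a nonstationary limit point.*

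(ii) *If* (B) *fails and $\varphi_{k+1}\le\varphi_k$ for all $k$, there are such a residual and a starting point from which every run converges to a nonstationary point.*

The proof needs two auxiliary propositions, which use the following classical results.

*Assouad's embedding theorem* [1]. There are an integer $N$, a constant $A\ge1$ and a map $\Gamma:\mathbb R\to\mathbb R^N$, depending only on $S$, such that

$$|a-b|^{1/S}\le\|\Gamma(a)-\Gamma(b)\|\le A|a-b|^{1/S}\quad\text{for all }a,b.$$

*Whitney's extension theorem* [16, Ch. VI, Theorem 4]. Let $h_0$ be smooth near a set $V$, and let $P_y$ be its Taylor polynomial of degree $S-1$ at $y$. Suppose that

$$\|D^ih_0(y)\|\le C,\qquad\|D^i(h_0-P_y)(y')\|\le C\|y-y'\|^{S-i} \tag{5}$$

for $y,y'\in V$ and $0\le i\le S-1$. Then some $h\in C^{S-1}$, defined on the whole space, has the same derivatives of orders $0,\dots,S-1$ as $h_0$ on $V$. These derivatives of $h$ are bounded everywhere by $C$ times a constant depending only on $S$ and the dimension. (The set $V$ need not be closed, since the data extend to its closure by continuity.)

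A *profile* is a pair of Lipschitz functions $u:\mathbb R\to[0,\infty)$ and $v:\mathbb R\to[0,1]$ such that, for some finite $K$,

$$|u'|\le1,\quad|v'|\le2^{-u}\ \text{ a.e.},\qquad\int_0^\infty2^{-Su}\le K.$$

In Propositions 6 and 7, all constants, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $S$, $K$ and the data of NLS.

Fix a smooth function $\omega\ge0$ with integral 1, supported in $[-(16A)^{-S},(16A)^{-S}]$. Given a profile, define

$$w=2^{-\omega*u},\qquad z=w+\omega*v,\qquad U(\theta)=-\int_0^\theta w^S,$$

$$G(\theta)=\big((\omega*(\Gamma\circ U))(\theta),\ w(\theta)\cos\theta,\ w(\theta)\sin\theta,\ z(\theta)\big)\in\mathbb R^{N+3}.$$

Then $2^{-u-1}\le w\le\min\{1,2^{1-u}\}$, $w\le z\le2$ and $|w'|\le w$. Moreover, $w$ varies by a factor of at most 2 on unit intervals. The curve $G$ will be the floor of a valley of width proportional to $w$. Its last coordinate will govern the size of $\nabla f$.

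**Proposition 6.** *There are a set $V\subset\{y\in\mathbb R^{N+3}:\|y\|\le C\}$ containing $G(0)$, and a function $h\in C^{S-1}(\mathbb R^{N+3})$ with $h,\nabla h,\nabla^2h$ bounded by $C$, such that the following hold for $y\in V$.*

(i) *The function $\|y-G(\cdot)\|$ has a unique minimizer $\theta=\theta(y)$, and $\theta\ge0$. With $w=w(\theta)$, we have $\|y-G(\theta)\|\le w/2$ and $\|\nabla h(y)\|\asymp w^{S-1}$. The value and gradient of $h$ at $y$ are those of*

$$h_0(y)=U(\theta(y))+4\,w(\theta(y))^{S-2}\,\|y-G(\theta(y))\|^2. \tag{6}$$

(ii) *If $0<\xi\le c$, then $y^+=y-\xi w^{2-S}\nabla h(y)$ belongs to $V$, and*

$$\theta(y^+)-\theta(y)\asymp\xi,\qquad\|\nabla h(y^+)\|=(1+O(\xi))\|\nabla h(y)\|.$$

**Proof:** *The curve.* If $\theta-\theta'$ is in the support of $\omega$, then $\|\Gamma(U(\theta'))-\Gamma(U(\theta))\|\le w(\theta)/8$. So the first block of $G(\theta)$ is within $w(\theta)/8$ of $\Gamma(U(\theta))$. Differentiating $\omega$ in the convolutions gives

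$$\|G^{(i)}\|\le Cw\quad(1\le i\le S+1),$$

and likewise $|w^{(i)}|\le Cw$. The two trigonometric coordinates give $\|G'\|\ge w$.

If $|\theta-\theta'|\ge1$, then $|U(\theta)-U(\theta')|^{1/S}\ge\frac12\max\{w(\theta),w(\theta')\}$. The first block of $G$ therefore yields

$$\|G(\theta)-G(\theta')\|\ge\tfrac12|U(\theta)-U(\theta')|^{1/S}\qquad(|\theta-\theta'|\ge1). \tag{7}$$

If $|\theta-\theta'|\le1$, the trigonometric coordinates give the lower bound $w(\theta)|\sin(\theta-\theta')|$. In both cases,

$$\|G(\theta)-G(\theta')\|\ge\tfrac14w(\theta)\min\{1,|\theta-\theta'|\}. \tag{8}$$

*The projection.* Let $\delta\in(0,1/8)$ be a small constant. Let $\mathcal B(\theta_0)$ be the open ball with center $G(\theta_0)$ and radius $\delta w(\theta_0)$, and take $y\in\mathcal B(\theta_0)$. By (8), every $\theta$ with $\|y-G(\theta)\|\le\delta w(\theta_0)$ satisfies $|\theta-\theta_0|\le8\delta$. On that interval, for $\delta$ small,

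$$|(y-G)^TG''|\le C\delta w^2\le\tfrac12\|G'\|^2.$$

So $\|y-G(\cdot)\|^2$ has a positive second derivative there. Its global minimizer $\theta(y)$ is thus unique, and it is smooth by the implicit function theorem. With $e=y-G(\theta(y))$,

$$e^TG'=0,\qquad\nabla\theta=\frac{G'}{\|G'\|^2-e^TG''},\qquad\frac cw\le\|\nabla\theta\|\le\frac2w.$$

Put $\psi=\|e\|^2/w(\theta(y))^2$. Repeated differentiation gives, on $\mathcal B(\theta_0)$ and for $1\le i\le S$,

$$\|D^i\theta\|+\|D^i\psi\|\le Cw(\theta_0)^{-i},\qquad\|D^ih_0\|\le Cw(\theta_0)^{S-i}. \tag{9}$$

Let $V$ consist of the points of these balls with $\theta(y)\ge0$ and $\psi(y)\le\delta^2/16$. Since $|U|\le C$ on $[0,\infty)$, the set $V$ is bounded and the first inequality in (5) holds.

*The extension.* Let $y,y'\in V$ have parameters $\theta,\theta'$, with $w=w(\theta)\ge w(\theta')$. If $\|y-y'\|\le\delta w/2$, both points lie in $\mathcal B(\theta)$. Then (5), in either order of the points, follows from (9) and Taylor's theorem.

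Otherwise $w\le C\|y-y'\|$. By (9), the derivatives of order $1\le i<S$ at both points are $O(\|y-y'\|^{S-i})$. Also

$$|h_0(y)-h_0(y')|\le|U(\theta)-U(\theta')|+Cw^S\le C\|y-y'\|^S,$$

by (7) if $|\theta-\theta'|\ge1$, and because $|U(\theta)-U(\theta')|\le(2w)^S$ if not. So (5) holds again, and the extension theorem provides $h$.

*The step.* On $V$ we have

$$\nabla h=-\chi w^S\nabla\theta+8w^{S-2}e,\qquad\nabla\psi=\frac{2e}{w^2}-\frac{2w'}{w}\psi\nabla\theta,$$

where $\chi=1-4(S-2)\psi w'/w$ lies in $[\frac12,\frac32]$ for small $\delta$. Since $e^T\nabla\theta=0$,

$$\|\nabla h\|\asymp w^{S-1},\qquad-\nabla h^T\nabla\theta\asymp w^{S-2},\qquad\nabla h^T\nabla\psi\ge(16-12)\,w^{S-2}\psi.$$

This completes (i). Next, $\|y^+-y\|\le C\xi w$, so for small $\xi$ the segment from $y$ to $y^+$ lies in $\mathcal B(\theta(y))$. Taylor's theorem and (9) give $\theta(y^+)-\theta(y)\asymp\xi$ and

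$$\psi(y^+)\le(1-4\xi)\psi(y)+C\xi^2\le\delta^2/16.$$

Hence $y^+\in V$. Finally, (9) gives $\|\nabla h(y^+)-\nabla h(y)\|\le C\xi w^{S-1}$. □

We now define the least-squares problem. Let $n=N+4$ and $x=(s,y)\in\mathbb R\times\mathbb R^{N+3}$, and let $\zeta$ be the last coordinate of $y$. Choose $R>\sup_{y\in V}\|y\|$. For $\varepsilon>0$ put

$$r_1=1+\varepsilon h(y)+\varepsilon^{3/2}\zeta^{S-1}s,\qquad r_2=s,\qquad r_3=\max\{0,\|y\|^2-R^2\}^S, \tag{10}$$

and $r_4=\dots=r_n=0$. Then $r\in C^{S-1}$, and $f$ has compact level sets.

An *exact run* starts at $x_0=(0,G(0))$ and, at $x_k=(0,y_k)$, applies Algorithm NLS along

$$d_k=\Big(0,\,-\frac{\rho_k\,\varepsilon\nabla h(y_k)}{\kappa_k^2}\Big),\qquad\rho_k=1+\varepsilon h(y_k),\quad\kappa_k=\varepsilon\|\nabla h(y_k)\|. \tag{11}$$

We write $\theta_k=\theta(y_k)$ and $P=(S-1)\nu-S\ge1$.

**Proposition 7.** *For $0<\varepsilon\le c$, the following hold.*

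(i) *Every exact run is well defined, with $y_k\in V$ and*

$$0<\theta_{k+1}-\theta_k\le2^{-Pu(\theta_k)},\qquad\|y_{k+1}-y_k\|\le C(\theta_{k+1}-\theta_k),$$

$$c\,\varepsilon^{3/2}z(\theta_k)^{S-1}\le\|g_k\|\le C\varepsilon.$$

(ii) *Let $\mu_k=0$ and $\eta_k\in[0,1)$. If $\eta_k\le2^{-(S-1)u(\theta_k)}$, or if $z(\theta_k)=w(\theta_k)$, then Algorithm TCG at $x_k$ returns the vector* (11).

(iii) *There are numbers $\hat\beta_k\asymp1$, depending only on $k$ and the data of NLS, such that $\alpha_k=\hat\beta_k\kappa_k^\nu$ defines an exact run. Along this run, called the reference run, $\theta_{k+1}-\theta_k\ge c\,\varepsilon^{\nu-1}2^{-Pu(\theta_k)}$.*

**Proof:** (i) Suppose $y_k\in V$, and evaluate $w,z$ at $\theta_k$. Put $a=\varepsilon^{3/2}\zeta^{S-1}$, where $\zeta$ is the last coordinate of $y_k$. Since $|\zeta-z|\le w/2\le z/2$,

$$a\asymp\varepsilon^{3/2}z^{S-1},\qquad\kappa_k\asymp\varepsilon w^{S-1},\qquad\rho_k=1+O(\varepsilon). \tag{12}$$

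We have $g_k=\rho_k(a,\varepsilon\nabla h(y_k))$, which gives the bounds on $\|g_k\|$. Also $g_k^Td_k=-\rho_k^2$ and $\|d_k\|=\rho_k/\kappa_k$.

Write trial stepsizes as $\alpha=\beta\kappa_k^\nu$, and accepted ones as $\alpha_l=\beta_l\kappa_l^\nu$. A trial point has the form in Proposition 6(ii), with

$$\xi=\beta\rho_k\varepsilon\kappa_k^{\nu-2}w^{S-2}\asymp\beta\,\varepsilon^{\nu-1}w^P. \tag{13}$$

Set $\bar\beta=(M+2)/\gamma$. For small $\varepsilon$, every trial point with $\beta\le\bar\beta$ lies in $\{0\}\times V$. By (13) and Proposition 6, it remains only to prove by induction that $\beta_k\le\bar\beta$.

The Hessian of $\frac12(1+\varepsilon h)^2$ is $O(\varepsilon)$ on the whole space. Hence

$$\frac{f(x_k+\alpha d_k)-f(x_k)}{\kappa_k^\nu}=-\beta+O\big(\varepsilon(\beta+\beta^2)\big)+Z,$$

where $Z\ge0$ is the contribution of $r_3$ and vanishes for $\beta\le\bar\beta$.

Assume $\beta_l\le\bar\beta$ for $l<k$. For $k-M\le l<k$, Proposition 6(ii) gives $\kappa_l/\kappa_k=1+O(\varepsilon)$. Applying the last formula at those iterations, we obtain

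$$\frac{W_k-f(x_k)}{\kappa_k^\nu}=H_k+O(\varepsilon),\qquad H_k=\sum_{l=\max(0,k-M)}^{k-1}\beta_l.$$

The acceptance test therefore reads

$$Q_k(\beta)+O\big(\varepsilon(1+\beta^2)\big)+Z\le0,\qquad Q_k(\beta)=\gamma\beta^2-\beta-H_k. \tag{14}$$

For $\beta\ge\bar\beta$ we have $Q_k(\beta)\ge\gamma\beta^2-(M+1)\beta\ge\gamma\beta^2/(M+2)$. Such steps are rejected when $\varepsilon$ is small, which completes the induction.

(ii) Write $\kappa=\kappa_k$. The range of $J_k^T$ is the plane with orthonormal basis $(1,0)$, $(0,\nabla h/\|\nabla h\|)$. In this basis the nonzero rows of $J_k$ are $(a,\kappa)$ and $(1,0)$, so

$$g_k=\rho_k(a,\kappa),\qquad B_kg_k=(a^2+\kappa^2)g_k+\rho_k(a,0).$$

Since $q_1=-g_k+\delta_0B_kg_k$ is orthogonal to $g_k$, the ratio $\|q_1\|/\|g_k\|$ is the tangent of the angle between $g_k$ and $B_kg_k$. By (12), $\kappa^2\le a\le1$ for small $\varepsilon$. Hence

$$\frac{\|q_1\|}{\|g_k\|}=\frac{a\kappa}{(a^2+\kappa^2)^2+a^2}\ge\frac{\kappa}{5a}\ge c\,\varepsilon^{-1/2}\Big(\frac wz\Big)^{S-1}.$$

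As $w/z\ge2^{-u-2}$, for small $\varepsilon$ this exceeds $\eta_k$ under either hypothesis. Algorithm TCG thus makes a second update and returns the solution of (1) in the plane, which is (11).

(iii) Define recursively $\hat\beta_k=\sqrt{\sigma_2}\,\beta_k^*$, where $\beta_k^*$ is the positive root of $Q_k$ formed with the earlier $\hat\beta_l$. By induction, $1/\gamma\le\beta_k^*\le(M+1)/\gamma$. The other root is nonpositive, so

$$Q_k(\hat\beta_k)\le-\gamma(\sigma_2^{-1/2}-1)\hat\beta_k^2,\qquad Q_k(\beta)\ge\gamma(1-\sqrt{\sigma_2})\beta^2\quad\text{for }\beta\ge\hat\beta_k/\sigma_2.$$

By (14), for small $\varepsilon$ the step $\alpha_k=\hat\beta_k\kappa_k^\nu$ passes the test, and all steps $\alpha\ge\alpha_k/\sigma_2$ fail it.

Since $\sigma_1<\sigma_2$, the intervals $[\sigma_1^j,\sigma_2^j]$, $j\ge1$, cover all sufficiently small positive numbers. As $\alpha_k\le C\varepsilon$, we can write $\alpha_k=\sigma^j$ with $\sigma\in[\sigma_1,\sigma_2]$. With this reduction factor, NLS returns $\alpha_k$. The last assertion follows from (13). □

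**Proof of Proposition 5:** Let $t>0$ be a value for which the relevant condition fails, and put $\bar\eta_k=\varphi_k(t)$. We take $\varepsilon$ so small that Proposition 7 applies and $\|g_k\|\le t$ on exact runs. Then $\eta_k\le\bar\eta_k$ on those runs.

(i) We use a family of profiles with parameters $D_1,D_2,\ldots\ge0$. Put $b_1=1$ and

$$b_j'=b_j+1+2D_j,\qquad b_{j+1}=b_j'+2^{j+1}+2.$$

Let $u=0$ on $(-\infty,b_1]$. On $[b_j,b_j']$, let $u$ rise with slope 1 from $j-1$ to $j+D_j$, and then fall with slope $-1$ to $j$. On $I_j=[b_j',b_{j+1}]$, let $u=j$. Let $v$ vanish except on the intervals $[b_j'+1,b_{j+1}-1]$, where it rises from 0 to 1 and returns to 0 with slopes $\pm2^{-j}$. Then

$$\int_0^\infty2^{-Su}\le1+\sum_{j\ge1}\Big(2\cdot2^{-S(j-1)}+(2^{j+1}+2)2^{-Sj}\Big)<\infty.$$

This bound does not depend on the $D_j$, so one value of $\varepsilon$ serves the whole family. Fix it.

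By Proposition 7(iii), the reference run has $\theta_k\to\infty$, and at most $p_j$ of the $\theta_k$ lie in $I_j$, with $p_j$ independent of the parameters. Outside $\bigcup_jI_j$ we have $z=w$. We choose the parameters so that each $I_j$ is crossed while the tolerances are small.

Two properties of the reference run are needed. Its recursion is

$$y_{k+1}=y_k-\hat\beta_k\rho_k\kappa_k^{\nu-2}\varepsilon\nabla h_0(y_k),$$

which involves only the explicit function (6) and not its extension. Moreover, $\theta_{k+1}$ is the unique minimizer of $\|y_{k+1}-G(\cdot)\|$ on $[\theta_k,\theta_k+1]$. Induction on $k$ then shows the following.

- For fixed $k$, $\theta_k$ is continuous in each $D_j$, because $U,w,w',G,G',G''$ are jointly continuous in $\theta$ and $D_j$.
- Changing the profile to the right of $\theta_k+2$ leaves $\theta_0,\dots,\theta_k$ unchanged.

Suppose $D_1,\dots,D_{j-1}$ have been chosen, and provisionally set all later parameters to zero. Since (A) fails at $t$, there are arbitrarily large $k_j$ with

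$$\bar\eta_l\le2^{-(S-1)j}\qquad\text{for }k_j\le l<k_j+p_j. \tag{15}$$

Choose such a $k_j$ for which $\theta_{k_j}>b_j'$ when $D_j=0$. When $D_j=k_j$, we have instead $\theta_{k_j}\le k_j<b_j'$. By continuity, some $D_j$ gives $\theta_{k_j}=b_j'$. Fix this value. Later choices alter the profile only beyond $b_{j+1}$, so they preserve the equality.

For the resulting profile, $\theta_k\in I_j$ implies $k_j\le k<k_j+p_j$, and (15) gives $\eta_k\le2^{-(S-1)u(\theta_k)}$. At all other iterations $z(\theta_k)=w(\theta_k)$. By Proposition 7(ii), the reference run is a run of Algorithm TGN.

The increments of $\theta_k$ are at most 1. So for each $j\ge2$, some $\theta_k$ lies within distance 1 of the midpoint of $I_j$, and there $z(\theta_k)\ge1-2^{1-j}\ge\frac12$. By Proposition 7(i), $\limsup_k\|g_k\|>0$. The iterates are bounded, so they have a nonstationary limit point.

(ii) Now $\bar\eta_k$ is nonincreasing and $\sum_k\bar\eta_k^\nu<\infty$. For $j\ge0$, let $N_j$ be the number of indices with $\bar\eta_k>2^{-(S-1)(j+1)}$. Summing a geometric series for each $k$ gives

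$$\sum_jN_j2^{-(S-1)\nu j}\le C\sum_k\bar\eta_k^\nu<\infty.$$

Put $b_0=0$, $b_j'=b_j+1+N_j2^{-Pj}$ and $b_{j+1}=b_j'+1$. Let $u=0$ on $(-\infty,0]$, let $u=j$ on $[b_j,b_j']$, and interpolate linearly. Let $v\equiv1$. Since $P+S=(S-1)\nu$,

$$\int_0^\infty2^{-Su}\le\sum_j(2+N_j2^{-Pj})2^{-Sj}<\infty,$$

so this is a profile.

Consider any exact run. The first $\theta_k\ge b_j$, if there is one, is at most $b_j+1$. On $[b_j,b_j']$ the increments are at most $2^{-Pj}$. Hence $\theta_k\le b_j'$, and so $u(\theta_k)\le j$, for all $k\le N_j$.

Given $k$ with $\bar\eta_k>0$, choose $j$ with $2^{-(S-1)(j+1)}<\bar\eta_k\le2^{-(S-1)j}$. By monotonicity $k<N_j$, and therefore

$$\eta_k\le\bar\eta_k\le2^{-(S-1)u(\theta_k)}.$$

This inequality is trivial if $\bar\eta_k=0$. By Proposition 7(ii) and induction, every run of Algorithm TGN from $(0,G(0))$ is an exact run.

If $\{\theta_k\}$ is bounded, then $\sum_k\|y_{k+1}-y_k\|<\infty$ by Proposition 7(i). If $\theta_k\to\infty$, then $w(\theta_k)\to0$, $z(\theta_k)\to1$ and $U(\theta_k)$ converges, so $G(\theta_k)$ and $y_k$ converge. In both cases $\{x_k\}$ converges. Since $z\ge1$, we have $\|g_k\|\ge c\,\varepsilon^{3/2}$ for all $k$, so the limit is not stationary. □

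Propositions 3 and 5, with $\nu=3$, give the two characterizations stated in the Introduction. For example, with $\mu_k=0$ and $\eta_k=\frac12(k+1)^{-a}$, there are three cases.

- If $a=0$, all limit points are stationary.
- If $0<a\le\frac13$, one limit point is stationary, but others need not be.
- If $a>\frac13$, the iterates can converge to a nonstationary point.

The rule implemented in [6] is $\eta_k=10^{-1}\min\{1/(k+1),\|g_k\|\}$. It violates (B), so with this rule the regularized iterations cannot be dropped. The rule $\eta_k=10^{-1}\min\{1,\|g_k\|\}$ satisfies (A). With it the unregularized method is globally convergent, and by Proposition 4 it converges quadratically whenever a limit point is a zero of $r$ with a full-rank Jacobian.

Necessity has been proved only for $\mu_k\equiv0$, and Proposition 5(i) uses particular admissible reduction factors. We make no necessity claim for analytic residuals, for small dimensions, or for forcing terms that depend on earlier iterates, such as those of [7].
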